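# Sublinear Dependence on 1/δ for Zeroth-Order Nonconvex Optimisation, and Its Limits in Euclidean and Cross-Polytope Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $L$-Lipschitz stochastic objective on $\mathbb R^d$ with initial gap $R$, the best known gradient-free algorithms find a $(\delta,\epsilon)$-stationary point with $\mathcal O(dRL^2\delta^{-1}\epsilon^{-3})$ evaluations, in both Euclidean and $\ell_1$ geometry. We show that the linear dependence on $1/\delta$ is not optimal as $\delta\to0$. Let $\kappa=(\epsilon/L)^2\log(R/(\delta\epsilon))$. A recursive extrapolation scheme multiplies the Euclidean bound by $\exp(-c\kappa^{1/3})$, uniformly in $d$. The same scheme improves on the worst-case bound of gradient descent for smooth Lipschitz functions whose smoothness constant is very large.

We also determine when such a saving exists. Suppose that $L/\epsilon$ and $R/(\delta\epsilon)$ exceed an absolute constant and that $d$ is at least polylogarithmic in them. Then the known Euclidean bound is off by an unbounded factor if and only if $\kappa\to\infty$. In $\ell_1$ geometry we obtain the factor $\exp(-c(\kappa/\log d)^{1/3})$. There, the known bound is optimal for every $\delta$ once $d$ exceeds $R/(\delta\epsilon)$ by a logarithmic factor.

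## 1. Introduction

Finding a $(\delta,\epsilon)$-stationary point is the standard tractable goal in nonconvex and non-smooth optimisation (Zhang et al., 2020). Such a point has a short vector in the convex hull of the gradients within distance $\delta$. The notion approaches Clarke stationarity as $\delta\to0$, so the dependence on $\delta$ is the cost of making the relaxation precise. It is convenient to write

$$K=\frac{R}{\delta\epsilon},\qquad \Lambda=\frac L\epsilon,\qquad \kappa=\frac{\log K}{\Lambda^2}.$$

Known algorithms take about $K$ descent steps of length $\delta$. Cutkosky et al. (2023) spend $\mathcal O(\Lambda^2)$ stochastic gradients on each step, and Kornowski & Shamir (2024) spend $\mathcal O(d\Lambda^2)$ function values. Shao (2024) obtains the same total $\mathcal O(dK\Lambda^2)$ when the neighbourhood is a cross-polytope and the objective is Lipschitz w.r.t. $\|\cdot\|_1$.

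These rates are usually called optimal in $\delta$ and $\epsilon$. However, the lower bound of Cutkosky et al. requires $K\lesssim\Lambda^2$. Kornowski & Shamir (2022b) proved a lower bound of order $\log(1/\delta)$ for randomised algorithms and asked for the correct dependence. Kornowski (2026) has since obtained a lower bound of order $\delta^{-1}\epsilon^{-3}$ with exact gradients.

For function values, Kornowski & Shamir (2024) conjectured a joint lower bound $\Omega(d\delta^{-1}\epsilon^{-3})$. Joint bounds have been derived from smooth instances, on Euclidean balls (Zhang et al., 2026) and under conditions on the gap and the dimension (Xia & Yuan, 2026).

We show that no Euclidean lower bound linear in $1/\delta$ can hold for all randomised algorithms as $\delta\to0$. The reason is geometric. A path along which a Lipschitz function decreases at a fixed rate cannot fold up. In a uniformly convex space it must therefore be nearly straight at most scales, and a nearly straight stretch can be skipped by extrapolation. Each skip loses some of the rate of descent and may land on a different path. Our algorithm lowers the required rate slightly at each scale, and a bounded potential shows that this pays for many skips.

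The saving is subpolynomial in $1/\delta$ and begins only when $K$ is exponential in $\Lambda^2$. Our second result shows that it cannot begin earlier. In particular, the conjectured joint lower bound holds on $\mathbb R^d$ whenever $\log K=\mathcal O(\Lambda^2)$, already in polylogarithmic dimension. Our third result separates the two geometries: in high-dimensional $\ell_1$ there is no saving at all, and the rate of Shao (2024) is optimal. Table 1 lists the results with their conditions.

*Table 1. Number of two-point queries divided by $dK\Lambda^2=dRL^2\delta^{-1}\epsilon^{-3}$. The lower bounds assume $K,\Lambda\ge C$.*

| | Geometry | Bound | Conditions |
|---|---|---|---|
| (Kornowski & Shamir, 2024) | $\ell_2$ | $\mathcal O(1)$ | |
| (Shao, 2024) | $\ell_1$ | $\mathcal O(1)$ | $d\ge3$ |
| Theorem 1 | $\ell_2$ | $\mathcal O(e^{-c\kappa^{1/3}})$ | $d\ge 3$ |
| Theorem 1 | $\ell_1$ | $\mathcal O(e^{-c(\kappa/\log d)^{1/3}})$ | $d\ge3$ |
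| Theorem 2 | $\ell_2$ | $\Omega(e^{-C\kappa})$ | $d\ge C\log^2(K\Lambda)$, $\log K\le\Lambda^3$ |
| Theorem 3 | $\ell_1$ | $\Omega(1)$ | $d\ge CK\log(K\Lambda)$ |

Several ingredients have precedents. Doubling the last displacement is the pattern move of Hooke & Jeeves (1961). Straightness at most scales underlies quantitative differentiation (Bates et al., 1999) and selective prediction (Drucker, 2013). Our Euclidean hard instance combines the multi-scale layout of the tree embedding of Bourgain (1986) with the hidden cone of Kornowski & Shamir (2022a). Its hidden directions are revealed in sequence, as in Carmon et al. (2020).

Section 2 fixes the setting. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 concludes. Proofs omitted from the main text are in Appendix A.

## 2. Preliminary

Let $p\in\{1,2\}$, let $q$ be the dual exponent, and let $B_p(x,r)$ be the closed $\ell_p$-ball. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\partial_v$ for the derivative along $v$, and $\operatorname{clip}_{[a,b]}$ for coordinatewise truncation to $[a,b]$. For a Lipschitz function $F$, $\partial F$ is the Clarke subdifferential.

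**Definition 1.** *Let $\partial_\delta F(x)=\operatorname{conv}\bigcup_{y\in B_p(x,\delta)}\partial F(y)$ and $\|\nabla F(x)\|_\delta=\min\{\|g\|_q: g\in\partial_\delta F(x)\}$. The point $x$ is $(\delta,\epsilon)$-stationary if $\|\nabla F(x)\|_\delta\le\epsilon$.*

The Clarke subdifferential is unchanged when a null set of gradients is discarded (Clarke, 1990, Theorem 2.5.1). Hence, for $a>0$,

$$\partial_vF\le-a\ \text{ a.e. on } B_p(x,2\delta)\quad\Longrightarrow\quad\|\nabla F(x)\|_\delta\ge a/\|v\|_p. \tag{1}$$

We consider objectives $F(x)=\mathbb E_\xi f(x,\xi)$.

**Assumption 1.** *Each $f(\cdot,\xi)$ is $L(\xi)$-Lipschitz w.r.t. $\|\cdot\|_p$, with $\mathbb E L(\xi)^2\le L^2$. Moreover, $F(0)-\inf F\le R$.*

In one *round*, the algorithm chooses two points and observes $f(\cdot,\xi)$ at both, for a fresh $\xi$. Let $N_p$ be the least number of rounds with which a randomised algorithm can guarantee $\mathbb E\|\nabla F(\hat x)\|_\delta\le\epsilon$ for its output $\hat x$ under Assumption 1. We assume $K,\Lambda\ge1$ throughout.

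## 3. Recursive Extrapolation

We first describe a deterministic procedure that accelerates any descent method. Let $F$ be $L$-Lipschitz w.r.t. a norm that satisfies, for some $\mu\in(0,1]$,

$$\Big\|\frac{a+b}2\Big\|^2+\mu\Big\|\frac{a-b}2\Big\|^2\le\frac{\|a\|^2+\|b\|^2}2. \tag{2}$$

For $\|\cdot\|_r$ with $1<r\le2$, this holds with $\mu=r-1$ (Ball et al., 1994).

**Extrapolation.** Fix a length $\rho>0$, a rate $\theta\in(0,1]$ and a depth $n\ge1$. Put $\eta=\theta/(4n)$ and $\theta_j=\theta-2j\eta$, so that $\theta_n=\theta/2$. We use two subroutines.

- $\mathrm{Step}(x)$ either halts the whole computation, or returns $x'$ with $\|x'-x\|\le\rho$ and $F(x)-F(x')\ge\theta L\rho$.
- $\mathrm{Test}_j(x,z)$ accepts only if $F(x)-F(z)\ge\theta_j2^jL\rho$. It rejects only if $F(x)-F(z)\le(\theta_j+\eta)2^jL\rho$.

**Algorithm 1** Recursive Extrapolation: $\mathrm{Run}_j(x)$

```
if j = 0 then return Step(x)
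y := Run_{j-1}(x)
z := x + 2(y - x)
if Test_j(x, z) accepts then return z
else return Run_{j-1}(y)
```

**Lemma 1.** *$\mathrm{Run}_n(x)$ either halts or decreases $F$ by at least $2^{n-1}\theta L\rho$. In both cases, the number of calls to Step and Test is at most*

$$14\cdot2^n\exp\big(-(\mu\theta^2n)^{1/3}/16\big).$$

*Proof.* Rescale so that $L=\rho=1$. For a call $\mathrm{Run}_j(x)$ that returns $x'$, define its velocity and its slack by

$$V=2^{-j}(x'-x),\qquad \sigma=2^{-j}\big(F(x)-F(x')\big)-\theta_j.$$

If the test accepts, then $V$ is the velocity of the single subcall and $\sigma\ge0$. If it rejects, the two subcalls satisfy

$$V=\tfrac12(V_1+V_2),\qquad\sigma=\tfrac12(\sigma_1+\sigma_2)+2\eta. \tag{3}$$

By induction, $\|V\|\le1$ and $\sigma\ge0$ for every call that returns. This proves the first claim.

After a rejection we have $\sigma\ge2\eta$ and $z-x'=2^{j-1}(V_1-V_2)$. Lipschitz continuity gives

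$$\Big\|\frac{V_1-V_2}2\Big\|\ge2^{-j}\big(F(z)-F(x')\big)\ge\sigma-\eta\ge\frac\sigma2. \tag{4}$$

Let $\beta=2(\eta/\mu)^{1/3}$ and $\lambda=(\mu\eta^2)^{1/3}/6$. Assign to each call that returns the potential

$$\Phi=5+\min\{\sigma/\beta,1\}-\|V\|^2\in[4,6].$$

At a rejection, (2)–(4) and the concavity of the minimum give

$$\Phi-\frac{\Phi_1+\Phi_2}2\ge\min\Big\{\frac\sigma\beta,1\Big\}-\min\Big\{\frac{\sigma-2\eta}\beta,1\Big\}+\frac{\mu\sigma^2}4.$$

The right side is at least $2\eta/\beta=6\lambda$ if $\sigma\le\beta$, and at least $\mu\beta^2/4=6\lambda$ otherwise. Hence $\Phi_1+\Phi_2\le\gamma\Phi$, where $\gamma=2(1-\lambda)\ge5/3$.

Let $S$ be one plus the number of subroutine calls made by a returning call at level $j$. We show by induction that $S\le\frac32\gamma^j\Phi$.

- At level $0$, we have $S=2$.
- At a rejection, $S=S_1+S_2\le\frac32\gamma^{j-1}(\Phi_1+\Phi_2)\le\frac32\gamma^j\Phi$.
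- At an acceptance, $S=S_1+1\le10\gamma^{j-1}\le6\gamma^j\le\frac32\gamma^j\Phi$.

Thus $S\le9\gamma^j$. If the computation halts, each call on the stack has finished at most one subcall and one test. The total is then at most $1+9\sum_{j<n}\gamma^j\le14\gamma^n$. Finally, $\gamma^n\le2^ne^{-n\lambda}$ and $n\lambda\ge(\mu\theta^2n)^{1/3}/16$. □

**Descent.** We build Step from the online-to-nonconvex conversion of Cutkosky et al. (2023). The next lemma measures progress against stationarity at the starting point, so it only needs a regret bound for a fixed comparator.

**Lemma 2.** *Let $d\ge3$ and let Assumption 1 hold. There is a procedure Epoch that uses $\mathcal O(d\Lambda^2)$ rounds and maps any $y$ to a point $y'$ with $\|y'-y\|_p\le\delta/2$ and*

$$\mathbb E[F(y)-F(y')]\ge\frac\delta2\Big(\|\nabla F(y)\|_\delta-\frac\epsilon8\Big).$$

Algorithm 2 makes this progress reliable by running many epochs in succession. Every epoch contributes to the descent, so no logarithmic factor is lost.

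**Algorithm 2** Stochastic $\mathrm{Step}(x)$, with $\rho=M\delta/2$

```
y_1 := x
for k = 1, ..., M do y_{k+1} := Epoch(y_k)
D := mean of f(y_1, ξ) - f(y_{M+1}, ξ) over M rounds
if D > ρε/4 then return y_{M+1}
else halt and output a uniformly random element of y_1, ..., y_M
```

**Theorem 1.** *For all $d\ge3$ and $K,\Lambda\ge1$,*

$$N_2\le C\,dK\Lambda^2\,e^{-c\kappa^{1/3}},\qquad N_1\le C\,dK\Lambda^2\,e^{-c(\kappa/\log d)^{1/3}}.$$

*Proof.* First run $\lceil4K\rceil$ epochs and output a random one of their starting points. By Lemma 2 and telescoping, $\mathbb E\|\nabla F(\hat x)\|_\delta\le\epsilon/2+\epsilon/8$. Hence $N_p\le CdK\Lambda^2$, and we may assume that $\kappa$ exceeds a large constant.

For $p=2$ let $r=2$, and for $p=1$ let $r=1+1/\log d$. In both cases $\|x\|_r\le\|x\|_p\le e\|x\|_r$. We apply Lemma 1 in the norm $\|\cdot\|_r$, with Lipschitz constant $eL$, $\mu=r-1$ and $\theta=\epsilon/(8eL)$. Let $M=\lceil K^{3/4}\rceil$, and let $n$ be the least integer with $2^n>32K/M$. Then $16K^{1/4}\le2^n\le64K/M$.

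Step is Algorithm 2. $\mathrm{Test}_j(x,z)$ averages $f(x,\xi)-f(z,\xi)$ over $M$ rounds and compares the result with the midpoint of its two thresholds. We execute $\mathrm{Run}_n(0)$. If it returns, or is about to exceed the budget of Lemma 1, we output $0$.

Consider one Step, and let $\bar G$ be the average of $\|\nabla F(y_k)\|_\delta$ over $k\le M$. Each epoch changes $F$ by at most $L\delta/2$. By Lemma 2 and Chebyshev's inequality for martingales, with probability at least $1-128\Lambda^2/M$,

$$F(y_1)-F(y_{M+1})\ge\rho(\bar G-\epsilon/4)\quad\text{and}\quad|D-F(y_1)+F(y_{M+1})|\le\rho\epsilon/8.$$

On this event, a returning Step decreases $F$ by at least $\rho\epsilon/8$, and a halting Step has $\bar G\le5\epsilon/8$.

In $\mathrm{Test}_j$ we always have $\|x-z\|_p\le2^j\rho$, and the two thresholds differ by $2^j\rho\epsilon/(32n)$. The test therefore errs with probability at most $(64n\Lambda)^2/M$.

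There are at most $2^{n+1}$ subroutine calls. The probability that any of them fails is at most $C\Lambda^2(\log K)^2/\sqrt K$. Since $\log K=\kappa\Lambda^2$ and $\kappa$ is large, this is at most $1/(4\Lambda)$.

If no call fails, $\mathrm{Run}_n(0)$ cannot return, because it would decrease $F$ by $2^nM\delta\epsilon/32>R$. So it halts within the budget. As $\|\nabla F\|_\delta\le L$ everywhere,

$$\mathbb E\|\nabla F(\hat x)\|_\delta\le\frac{5\epsilon}8+\frac L{4\Lambda}\le\epsilon.$$

Each call costs $\mathcal O(Md\Lambda^2)$ rounds. Since $2^nM\le64K$ and $\theta^2n\ge c\kappa$, Lemma 1 gives both bounds. □

The saving is also available with gradients.

**Corollary 1.** *Let $p=2$.*

*a) If a round also returns $\nabla f(\cdot,\xi)$ at the queried points where it exists, then $\mathcal O(K\Lambda^2e^{-c\kappa^{1/3}})$ rounds suffice, in any dimension.*

*b) Let $F$ be $L$-Lipschitz with an $H$-Lipschitz gradient and initial gap at most $R$. Let $\epsilon\le L$ and $K'=HR/\epsilon^2\ge1$. A deterministic algorithm finds $x$ with $\|\nabla F(x)\|_2\le\epsilon$ from $\mathcal O\big(K'\exp(-c(\Lambda^{-2}\log K')^{1/3})\big)$ exact values and gradients.*

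*Proof.* For a), use a stochastic gradient at a randomly perturbed point as the estimator in the proof of Lemma 2. Its second moment is at most $L^2$, which removes the factor $d$.

For b), let Step halt if $\|\nabla F(x)\|_2\le\epsilon$, and otherwise move a distance $\rho=\epsilon/H$ against the gradient. This decreases $F$ by at least $\epsilon\rho/2$. Apply Lemma 1 with $\theta=1/(2\Lambda)$ and the least $n$ such that $2^n>4K'$. □

Part b) is consistent with the optimality of gradient descent (Carmon et al., 2020), which is proved without a bound on the gradients.

## 4. Lower Bounds

**Theorem 2.** *If $K,\Lambda\ge C$, $d\ge C\log^2(K\Lambda)$ and $\log K\le\Lambda^3$, then $N_2\ge c\,dK\Lambda^2e^{-C\kappa}$.*

**Corollary 2.** *Along any sequence of parameters with $K,\Lambda\ge C$ and $d\ge C\log^2(K\Lambda)$,*

$$\frac{N_2}{dRL^2\delta^{-1}\epsilon^{-3}}\to0\quad\Longleftrightarrow\quad\frac{\epsilon^2}{L^2}\log\frac R{\delta\epsilon}\to\infty.$$

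*Proof.* One direction is Theorem 1. For the other, suppose that $\kappa$ is bounded along a subsequence. Where $\log K\le\Lambda^3$, Theorem 2 bounds the ratio from below. Elsewhere $\Lambda<\kappa$, so $\Lambda$ and $K$ are bounded. There we apply Theorem 2 with a smaller gap, for which $K=C$. □

**Theorem 3.** *If $K,\Lambda\ge C$ and $d\ge CK\log(K\Lambda)$, then $N_1\ge c\,dK\Lambda^2$.*

**Hidden directions.** Both hard instances are built from independent standard Gaussian vectors $g_1,\dots,g_J$. A point $x$ either *hits* or *misses* an index $m$, according to a rule that involves only $x$ and $g_m$. The noise is $\xi=(\xi_1,\dots,\xi_J)$ with $\xi_m\in\mathbb R^D$. Its coordinates are independent, with density $\cos^2(\pi s/2)$ on $[-1,1]$.

**Lemma 3.** *Let $W\ge2$ and $D\ge C\log W$. Let $\mathcal G$ be a non-empty set of indices $k$ with $g_k\in\mathbb R^D$. Let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz and applied coordinatewise, and let $\psi:\mathbb R^d\to\mathbb R^D$ be a fixed map. Assume the following.*

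*a) A fixed point hits any given index with probability at most $(J^2DW^2)^{-1}$. For an index in $\mathcal G$, this probability is also at most $e^{-D/128}$.*

*b) For each $k\in\mathcal G$ there is a function $\Psi_k$ such that, whenever $x$ misses $k,\dots,J$,*

$$f(x,\xi)=\Psi_k\big(x,\ (g_m,\xi_m)_{m<k},\ \langle\varphi(g_k)+W\xi_k,\psi(x)\rangle\big).$$

*Then, after at most $c|\mathcal G|DW^2$ rounds, the output of any algorithm hits some $m\ge\max\mathcal G$ with probability at most $1/5$.*

**The Euclidean instance.** Let $W$ exceed a large constant, let $1\le n\le W^4$, and write $\|\cdot\|=\|\cdot\|_2$. Split $x=(z_0,\dots,z_n)$. The blocks $z_1,\dots,z_n$ have dimension $\lfloor d/(2n)\rfloor$, and $z_0$ has the remaining dimension $D\ge d/2$. Set

$$\alpha=10^{-3},\qquad\omega=W^{-2},\qquad w_j=\min\{2^{j/8},W\},\qquad h_j=10^7\,2^{j/4}.$$

Set $A_0=10^8$ and $\rho_0=6A_0$. For $j\ge1$, set

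$$b_j=A_{j-1}+h_j,\qquad A_j=(2+5\omega)b_j,\qquad\rho_j=\frac{6b_j}{\alpha w_j}.$$

Then $2^jA_0\le A_j\le C(2+5\omega)^j$ and $h_j\le A_{j-1}/5$. Let $\Omega=\{x:\|z_j\|\le\rho_j\text{ for all }j\}$.

Number the nodes of the complete binary tree of height $n$ in in-order, by $1,\dots,J=2^{n+1}-1$. Leaves have height $0$. A node $m$ of height $j$ carries the unit vector $u_m=g_m/\|g_m\|$ in block $j$, and the functions

$$t=w_j\big(\langle u_m,z_j\rangle-\tfrac12\|z_j\|\big),\qquad s=\max\big\{t,-\tfrac14w_j\|z_j\|\big\}.$$

The point $x$ hits $m$ if $\langle u_m,z_j\rangle>\|z_j\|/4$. If it misses, then $s=-w_j\|z_j\|/4$, which does not involve $u_m$.

Each node has two functions $F_m,E_m$ on $2\Omega$. At a leaf, $F_m=E_m=\operatorname{clip}_{[0,A_0]}(A_0-t)$. At a node of height $j\ge1$ with children $\mathsf L$ and $\mathsf R$, we drop the index $j$ and define five *pieces*:

$$P_1=b+h+F_{\mathsf L},\qquad P_2=b+h-\tfrac\alpha4s,$$
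$$P_3=F_{\mathsf R},\qquad P_4=b-\alpha t,\qquad P_5=b-t+2E_{\mathsf L}.$$

With $B_m=\omega(b+w-\alpha s)_+$, put

$$F_m^\circ=\min\big\{\max\{P_1,P_2\},\ \max\{P_3,P_4,P_5\}\big\},\qquad F_m=F_m^\circ+B_m,$$
$$E_m=\max\big\{E_{\mathsf R},\min\{2b,6P_4\}\big\}+B_m.$$

To decrease $F_m$, one first solves the left child and brings $z_j$ near $0$. This reveals $u_m$, and moving along $u_m$ then gives access to the right child. The function $E_m$ is a proxy for $F_m$ that keeps Lipschitz constants from multiplying across levels. The term $B_m$ pays for moving many blocks at once.

A missed leaf is flat, so we add a weak and noisy slope to it. Label the edges from $m$ to its left and right child by $\operatorname{clip}_{[0,1]}((F^\circ_m-b)/h)$ and $\operatorname{clip}_{[0,1]}((b-F^\circ_m)/h)$, respectively. For a leaf $k$, let $\chi_k$ be the product of the labels on the path from the root to $k$. At most one $\chi_k$ is non-zero at any point. For a small absolute constant $\zeta$, define

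$$G(x,\xi)=F_{\rm root}(x)-\frac\zeta{\sqrt D}\sum_{\text{leaves }k}\chi_k(x)\langle g_k+W\xi_k,z_0\rangle,$$
$$f(x,\xi)=G(\Pi x,\xi)+30W\operatorname{dist}(x,\Omega), \tag{5}$$

where $\Pi$ is the projection onto $2\Omega$. Call the instance *regular* if $\|g_k\|/\sqrt D\in[1/2,2]$ for all leaves.

**Lemma 4.** *For a node of height $j$, we have $0\le F_m\le E_m\le\min\{A_j,6F_m\}$ on $2\Omega$. The function $E_m$ is $2w_j$-Lipschitz, and $F_m,F_m^\circ$ are $7w_j$-Lipschitz. Condition b) of Lemma 3 holds for a set $\mathcal G$ of at least $2^{n-1}$ leaves that contains $J$.*

**Lemma 5.** *For a regular instance, every $f(\cdot,\xi)$ in (5) is $40W$-Lipschitz and $F(0)-\inf F\le CA_n$. Every $x$ that misses $J$ satisfies $\|\nabla F(x)\|_{1/2}\ge c_0$, for an absolute constant $c_0>0$.*

*Proof of Theorem 2.* Let $a=3\epsilon/c_0$ and use the instance $2a\delta f(x/(2\delta),\xi)$. Take $W=L/(40a)$, which is a constant multiple of $\Lambda$. Let $n$ be the largest integer with $(2+5\omega)^n\le cK$. By Lemma 5, a regular instance satisfies Assumption 1, and $\|\nabla F\|_\delta\ge3\epsilon$ at every point that misses $J$.

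The hypotheses give $1\le n\le\log_2K\le W^4$. They also give $2^n\ge cKe^{-C\omega n}\ge cKe^{-C\kappa}$.

In a block of dimension $d'$, a fixed point hits a given index with probability at most $e^{-d'/32}$. Since $d\ge C\log^2(K\Lambda)$, condition a) of Lemma 3 holds, and the instance is regular with probability at least $19/20$.

Thus, after $c2^ndW^2$ rounds, with probability at least $3/4$ the instance is regular and the output misses $J$. So $\mathbb E\|\nabla F(\hat x)\|_\delta>\epsilon$ on some regular instance. □

**The cross-polytope instance.** In $\ell_1$, a sum of $1$-Lipschitz functions of disjoint blocks is again $1$-Lipschitz. Any number of stages can therefore be chained without a tree. The construction and the proof of Theorem 3 are in Appendix A.5.

## 5. Conclusion

The $R/(\delta\epsilon)$ descent steps taken by existing methods are not all needed as $\delta\to0$. Under the conditions of Corollary 2, the Euclidean rate $dRL^2\delta^{-1}\epsilon^{-3}$ is optimal exactly when $\log(R/(\delta\epsilon))=\mathcal O(L^2/\epsilon^2)$. In $\ell_1$ geometry it remains optimal for all $\delta$, provided that the dimension is large enough.

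We have not determined the size of the Euclidean saving. For $\log K\le\Lambda^3$, our bounds place the factor between $e^{-C\kappa}$ and $e^{-c\kappa^{1/3}}$, up to constants. Whether a fixed power of $1/\delta$ can be saved at fixed $\epsilon$, uniformly in $d$, remains open. The results concern the limits of the oracle model, and we claim no practical speed-up.

## A. Missing Proofs

### A.1. Proof of Lemma 2

We use the following known fact. For every $\gamma>0$, there is an online learner that chooses from the past a point $x_t\in B_p(0,1)$ and a smoothing density supported in $B_p(0,\gamma)$. Let $F_t$ be the smoothed objective. Given a point $z_t$, one round produces an unbiased estimate $\hat g_t$ of $\nabla F_t(z_t)$. For each fixed $v\in B_p(0,1)$,

$$\mathbb E\sum_{t=1}^T\langle\hat g_t,x_t-v\rangle\le CL\sqrt{dT}.$$

For $p=2$, this is online gradient descent with the estimator of Shamir (2017), whose second moment is $\mathcal O(dL^2)$ (Kornowski & Shamir, 2024, Lemma 7). For $p=1$, it is the mirror descent of Shao (2024) with $\ell_1$-ellipsoidal smoothing. See Lemmas 1 and 3 there, and the bound on term $C$ in Appendix A.5 of that paper.

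By the minimax theorem, there is $v\in B_p(0,1)$ with $\langle g,v\rangle\le-\|\nabla F(y)\|_\delta$ for all $g\in\partial_\delta F(y)$. Set $y_0=y$ and $y_t=y_{t-1}+\frac\delta{2T}x_t$. Draw $z_t$ uniformly from the segment $[y_{t-1},y_t]$, and return $y'=y_T$.

If $\gamma\le\delta/2$, then $\nabla F_t(z_t)\in\partial_\delta F(y)$. Moreover, $|F_t-F|\le\gamma L$ and $\mathbb E[F_t(y_t)-F_t(y_{t-1})]=\frac\delta{2T}\mathbb E\langle\hat g_t,x_t\rangle$. Summing over $t$,

$$\mathbb E[F(y')-F(y)]\le\frac\delta2\Big(-\|\nabla F(y)\|_\delta+CL\sqrt{d/T}\Big)+2T\gamma L.$$

Take $T=\lceil(16C)^2d\Lambda^2\rceil$ and $\gamma=\delta/(64T\Lambda)$. □

### A.2. Proof of Lemma 3

*Information in $T$ rounds.* Let $g\in\mathbb R^D$ be standard Gaussian. Suppose that each of $T$ rounds reveals two adaptively chosen linear functionals of $\varphi(g)+W\xi$, with fresh $\xi\in\mathbb R^D$. Call the record $Y$. We may write each observation as $A(\varphi(g)+W\xi)$, where $A$ has at most two orthonormal rows.

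Each coordinate of $\xi$ has Fisher information $\pi^2$. The score of $A\xi$ is the conditional expectation of $A$ times the score of $\xi$, so its Fisher matrix is at most $\pi^2I$. One round therefore adds at most $2\pi^2/W^2$ to the trace of the Fisher information about $g$. These traces add over rounds, because the scores are martingale differences.

Apply the Gaussian logarithmic Sobolev inequality to the likelihood $g\mapsto p(y\mid g)$ and integrate over $y$, as in Aras et al. (2019). This gives

$$I(g;Y)\le\tfrac12\mathbb E\|\nabla_g\log p(Y\mid g)\|_2^2\le10T/W^2.$$

Let $T=\lfloor10^{-5}DW^2\rfloor$, and consider $2T$ points determined by $Y$. By a), the probability that one of them hits an independent copy of $g$ is at most $2Te^{-D/128}\le e^{-D/256}$. By data processing, the probability that one of them hits $g$ is at most

$$\frac{10^{-4}D+\log2}{D/256}\le\frac1{20}. \tag{6}$$

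*Sequential discovery.* Count the output as a query, and allow $N\le|\mathcal G|T/2$ rounds. Let $\tau_k$ be the first round in which a query hits some $m\ge k$, and let $\tau_0=0$. Let $k<k'$ be consecutive in $\mathcal G\cup\{0\}$. Call $k'$ *quick* if $\tau_{k'}\le\min\{N,\tau_k+T\}$.

Simulate the algorithm as follows. Answer by $\Psi_k$ before the first round $\tilde\tau$ in which a query hits $k$, and by $\Psi_{k'}$ from that round on. If $k=0$, put $\tilde\tau=0$.

The simulated queries up to round $\tilde\tau$ are independent of $(g_m)_{m>k}$, and all simulated queries are independent of $(g_m)_{m>k'}$. By a), the probability that one of them hits an index in the respective range is at most $4NJ/(J^2DW^2)\le1/20$.

Outside this event, b) shows that $\tau_k=\tilde\tau$ and that the real and simulated queries agree through round $\tau_{k'}$. For $k'$ to be quick, a simulated query in rounds $\tilde\tau+1,\dots,\tilde\tau+T$ must then hit $k'$. Condition on everything except $g_{k'}$ and the draws of $\xi_{k'}$. By (6), this has probability at most $1/20$.

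So each element of $\mathcal G$ is quick with probability at most $1/10$. If $\tau_{\max\mathcal G}\le N$, then at least half of them are quick. Markov's inequality completes the proof. □

### A.3. Proof of Lemma 4

*Values.* The claims hold at the leaves, and we proceed by induction. On $2\Omega$ we have $-\alpha s\le3b$. Hence $B_m\le5\omega b$ and $\max\{P_1,P_2\}\le2b$. It follows that $0\le F_m^\circ\le2b$ and $E_m\le A_j$.

If $6P_4\ge2b$, then $F_m\le E_m$ is immediate. Otherwise $\alpha t>2b/3$, so $P_5\le P_4$ and

$$F^\circ_m\le\max\{F_{\mathsf R},P_4\}\le\max\{E_{\mathsf R},6P_4\}.$$

Again $F_m\le E_m$. Finally, either $F^\circ_m\ge P_1\ge b$ or $F_m^\circ\ge\max\{F_{\mathsf R},P_4\}$. In both cases $E_m\le6F_m$.

*Lipschitz constants.* The functions $t$ and $s$ are $\frac32w$-Lipschitz. The gradient of $B_m$ has norm at most $\omega w$. It lies in block $j$, so it is orthogonal to the gradients of the children's functions. Using $j\omega^2\le1$, induction gives

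$$\operatorname{Lip}(E_m)^2\le(3+j\omega^2)w_j^2,\qquad\operatorname{Lip}(F_m)^2\le(36+j\omega^2)w_j^2.$$

The second bound also holds for $F_m^\circ$.

*Dependence on the hidden vectors.* For a node $m$ of height $j\ge1$, call $m-2^{\lfloor j/4\rfloor}$ its *key*. The key has height $i=\lfloor j/4\rfloor$, and it is reached from $\mathsf L$ by passing to right children. If $x$ misses the key, then $E_{\rm key}\ge2^iA_0\ge h_j$. Since $E$ at a node is at least $E$ at its right child, $E_{\mathsf L}\ge h$.

If $x$ also misses $m$, then $t\le s\le0$, and

$$P_5\ge b-s+F_{\mathsf L}+h\ge\max\{P_1,P_2\}.$$

In that case $F^\circ_m=\max\{P_1,P_2\}$, $E_m=2b+B_m$, and the right edge has label $0$. None of these expressions involves $u_m$ or the right subtree.

Let $\mathcal G$ be the set of leaves that do not lie strictly between any node and its key. It contains $J$. The number of other leaves is at most $\sum_{j\ge4}2^{n-j}2^{j/4-1}\le2^{n-1}$.

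Let $k\in\mathcal G$, and let $x$ miss $k,\dots,J$. Then $\Pi x$ misses them too, and $F_k=E_k=A_0$. Move up from $k$ to the root. An ancestor $m>k$ has its key at or after $k$, so the case just discussed applies to it. For an ancestor $m<k$, the node and its left subtree involve only indices below $k$.

Hence $F_{\rm root}$ and all $\chi_l$ with $l\le k$ are determined by $x$ and $(g_m)_{m<k}$, while $\chi_l=0$ for $l>k$. This is condition b), with $\varphi$ the identity and $\psi(x)=(\Pi x)_0/\sqrt D$. □

### A.4. Proof of Lemma 5

Each $\chi_k$ has Lipschitz constant at most $\sum_j7w_j/h_j\le1$. Therefore

$$I(x)=D^{-1/2}\sum_k\chi_k(x)\langle g_k,z_0\rangle$$

is $C$-Lipschitz and bounded by $C$ on $2\Omega$. The same holds with $\xi_k$ in place of $g_k$. For small $\zeta$, the Lipschitz and gap bounds follow, and the mean $G=F_{\rm root}-\zeta I$ is $8W$-Lipschitz.

Fix $x$ missing $J$, and let $U=B_2(x,1)$. Suppose first that $\operatorname{dist}(x,\Omega)\ge2$, and let $v$ be the unit vector from $x$ towards its projection on $\Omega$. On $U$ we have $\partial_v\operatorname{dist}(\cdot,\Omega)\le-\sqrt3/2$. So $\partial_vF\le-W$, and (1) applies.

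From now on $\operatorname{dist}(x,\Omega)<2$, so $U\subset2\Omega$. Primes denote points of $U$, hats denote normalisation, and statements about derivatives hold almost everywhere.

**Directions in one block.** For a node of height $j$ with vector $u$, put $e=u$ if $\|z_j\|\le100$, and $e=u-\frac34\hat z_j$ otherwise. In the second case $\|\hat z_j'-\hat z_j\|\le0.02$, and

$$\big\langle u-\tfrac12\hat z_j,e\big\rangle=\tfrac{11}8-\tfrac54\langle u,\hat z_j\rangle\ge\tfrac18,\qquad\langle\hat z'_j,e\rangle\le\langle u,\hat z_j'\rangle-0.74. \tag{7}$$

Consequently, on $U$:

- $\langle u,e\rangle\ge1/4$ and $\partial_et\ge w/10$;
- $\partial_es\ge w/10$ if $\|z_j\|>100$;
- $|\partial_et|,|\partial_es|\le3w$ for the functions $t,s$ of every node of height $j$.

**Active pieces.** A piece is *active* at a point if it attains its maximum and that maximum attains the minimum in $F^\circ_m$. Almost everywhere, $F^\circ_m$ has the gradient of any active piece.

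Put $f_j=10^{-5}h_j$ and $\ell=\max\{F_{\mathsf L},-\alpha s/4\}$. We have $-t\le6(-s)_+\le24\ell/\alpha$ and $E_{\mathsf L}\le6\ell$. Thus $\max\{P_3,P_4,P_5\}\le b+25000\,\ell$, whereas $\max\{P_1,P_2\}=b+h+\ell$. It follows that

$$P_1\text{ active}\Rightarrow F_{\mathsf L}>f_j,\qquad P_2\text{ active}\Rightarrow-\tfrac\alpha4s>f_j\Rightarrow\|z_j'\|>101. \tag{8}$$

For $x'\in U$, follow active pieces from the root, passing to $\mathsf L$ on $P_1$ and to $\mathsf R$ on $P_3$. This *trace* ends in one of $P_2,P_4,P_5$, or in a leaf.

We claim that it cannot end in a leaf of value $0$. Suppose it does. We show upwards that its node of height $j$ has value at most $f_j$. If the child has value at most $f_{j-1}$, then by (8) it was reached through $P_3$. So $b-\alpha s\le P_4\le f_{j-1}$, and $F_m\le(1+\omega)f_{j-1}+\omega w_j\le f_j$. The trace therefore uses only right edges, and the leaf is $J$. Its function $t$ is at least $A_0$ at $x'$, hence positive at $x$. This contradicts the assumption that $x$ misses $J$.

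**The chain.** The pieces $P_1$ and $P_3$ of a node cannot both be active in $U$. They require $F^\circ_m\ge b+h$ and $F_m^\circ\le b-h$, respectively, while $F^\circ_m$ varies by at most $14w$ on $U$. Starting from the root, pass to the child whose piece is active somewhere in $U$, and stop if there is none. This *chain* contains every trace.

Call a level $j\ge1$ *moving* if the chain has a node there and one of its pieces $P_2,P_4,P_5$ is active somewhere in $U$. At such a point $\alpha s\le b$. Indeed, $P_2\ge P_1$ gives $s\le0$, and $P_4\ge0$ or $P_5\ge0$ gives $\alpha t\le b$. Hence

$$\alpha s<b+w\quad\text{on }U\text{ at every moving level.} \tag{9}$$

Call a moving level *central* if $\|z_j\|\le100$, and *outer* otherwise. Let $\nu$ be the number of central levels. We claim that $\nu\le1+\log_4n$.

At a central level, $|t|,|s|\le152w$ on $U$. So $P_4>A_{j-1}\ge P_3$ and $F_m\ge A_{j-1}$ on $U$. By (8), $P_4$ or $P_5$ is active at some point. There $P_5\le b+h+F_{\mathsf L}+|s|$, which gives $F_{\mathsf L}\le2h$ throughout $U$.

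The chain can therefore continue only to $\mathsf L$. Each further step down the chain, to height $i$, increases the maximum over $U$ by at most $14w_i$. All later nodes thus have values at most $3h_j$ on $U$. A later central level $i$ must have $A_{i-1}\le3h_j$, so $i<j/4$. This proves the claim. Since $n\le W^4$, the number $\varepsilon_W=120\omega\nu$ is as small as we wish when $W$ is large.

**The descent direction.** Let $r_j=(1+4\omega)^{o_j}$, where $o_j$ is the number of outer levels below $j$, and let $r=r_{n+1}$. Then

$$\sum_{i<j,\ i\text{ outer}}4\omega r_i=r_j-1. \tag{10}$$

At a moving level, put $v_j=\frac{40r_j}{\alpha w_j}e$, with the vector $e$ of the chain's node. Put $v_0=10e$ if the chain reaches a leaf with $t<A_0$ somewhere in $U$. All other blocks of $v$ are zero. From $w_j^{-2}\le2^{-j/4}+\omega$ and (10), we get $\|v\|\le Cr$. Fix $\zeta\le1/2$ so small that $\zeta|\partial_vI|\le r/4$. Then take $W$ so large that $\varepsilon_W\le\zeta/2$.

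If level $i$ is moving, every node of height $i$ has $|\partial_vP_4|\le120r_i$ and $|\partial_vB|\le120\omega r_i$. Otherwise both derivatives vanish. At a leaf, $|\partial_vE|\le30$. By (10), every node of height below $j$ satisfies

$$|\partial_vE|\le(720+30+\varepsilon_W)r_j\le751r_j.$$

At the chain's node on a moving level $j$, it follows that

$$\partial_vP_4\le-4r_j,\qquad\partial_vP_5\le-4000r_j+1502r_j\le-r_j.$$

If the level is outer, then also $\partial_vP_2\le-r_j$ and, by (9), $\partial_vB_m\le-4\omega r_j$. By (8), $P_2$ is active only at outer levels.

Now $\partial_vF_{\rm root}(x')$ is the derivative of the end of the trace plus the derivatives of the terms $B_m$ along the trace. Central levels contribute at most $\varepsilon_Wr$ to the latter. There are two cases.

- The trace ends in $P_2$, $P_4$ or $P_5$, or in a leaf with $0<t<A_0$. Then (10) gives $\partial_vF_{\rm root}\le-r+\varepsilon_Wr$. So $\partial_vG\le-r/2$.
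- The trace ends in a leaf $k$ with $t\le0$. Then $\partial_vF_{\rm root}\le-(r-1)+\varepsilon_Wr$. Here $\chi_k=1$, and almost everywhere on this set all $\nabla\chi_l$ vanish. So $\partial_vI=\langle g_k,v_0\rangle/\sqrt D\ge1$, and $\partial_vG\le-(r-1)-\zeta+\varepsilon_Wr\le-\zeta r/2$.

It remains to check the distance term. Suppose that $v_j\ne0$ and $\|z_j'\|\ge\rho_j$. Then $\langle u,\hat z_j'\rangle\le0.7$, by (9) if $j\ge1$ and by $t\le A_0+3$ if $j=0$. By (7), $\langle\hat z'_j,v_j\rangle\le0$. Hence $\partial_v\operatorname{dist}(\cdot,\Omega)\le0$ on $U$.

We conclude that $\partial_vF\le-\zeta r/2$ on $U$, with $\|v\|\le Cr$. The lemma follows from (1). □

### A.5. Proof of Theorem 3

**The instance.** Let $W\ge4$, and split $x=(y,z_1,\dots,z_n)$. Each $z_k$ has dimension $\lfloor d/(2n)\rfloor$, and $y$ has the remaining dimension $D\ge d/2$. On a block of dimension $d'$, let $\psi=\operatorname{clip}_{[-1/d',1/d']}$. Let $Q$ be the product of the corresponding cubes.

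Let $J=2n$, $\varphi=\operatorname{clip}_{[-1,1]}$ and $u_m=\varphi(g_m)$. Define

$$t_k=\langle u_{2k-1},\psi(y)\rangle,\qquad s_k=\langle u_{2k},\psi(z_k)\rangle.$$

These functions take values in $[-1,1]$ and are $1$-Lipschitz w.r.t. $\|\cdot\|_1$. A point hits $2k-1$ if $t_k>1/8$, and it hits $2k$ if $s_k>1/8$. By Hoeffding's inequality, a fixed point does so with probability at most $e^{-d'/128}$. Call the instance *regular* if $\|u_m\|_1\ge d'/2$ for every $m$. Each of these conditions fails with probability at most $e^{-cd'}$.

Write $[s]_a^b=\operatorname{clip}_{[0,1]}((s-a)/(b-a))$, and put

$$\chi_k=\min\Big\{1-[s_k]_{1/8}^{3/16},\ \min_{i<k}[s_i]_{3/16}^{1/4}\Big\}.$$

At most one $\chi_k$ is non-zero at any point. With $\zeta=1/4000$, define

$$f(x,\xi)=2\operatorname{dist}_1(x,Q)-\sum_k\operatorname{clip}_{[1/8,3/8]}(s_k)-\zeta\sum_k\chi_k\Big([t_k]_{1/8}^{1/4}(s_k+1)+t_k+W\langle\xi_{2k-1},\psi(y)\rangle\Big).$$

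The mean $F$ is $4$-Lipschitz, each $f(\cdot,\xi)$ is $2W$-Lipschitz, and $F(0)-\inf F\le n$.

If $x$ misses all indices from $2k-1$ on, then $s_l\le1/8$ for $l\ge k$, $\chi_l=0$ for $l>k$, and $[t_k]_{1/8}^{1/4}=0$. So condition b) of Lemma 3 holds, with $\mathcal G$ the set of odd indices.

**Non-stationarity.** Let the instance be regular, and let $x$ miss $J$. Let $k$ be the first index with $s_k(x)\le5/16$, and let $U=B_1(x,\zeta/100)$.

We move the block $z_k$ towards $\operatorname{sgn}(u_{2k})/d'$. If $t_k(x)\le5/16$, we also move $y$ towards $\operatorname{sgn}(u_{2k-1})/D$. For $x'\in U$, let $v(x')$ be the target minus $x'$ in the moved blocks, and zero elsewhere. Derivatives below are taken at $x'$ along $v(x')$.

Consider a moved block. Let $u$ be its hidden vector, $\phi\in\{s_k,t_k\}$ its function, and $\Delta$ its $\ell_1$-distance from its cube. A coordinate inside the cube contributes $|u_i||v_i|$ to $\partial\phi$. A coordinate outside contributes $-|v_i|$ to $\partial\Delta$. Since $\phi<3/8$ on $U$, every $\lambda\in[0,1]$ satisfies

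$$\partial\Delta-\lambda\,\partial\phi\le-\lambda\big(\|u\|_1/d'-\phi\big)\le-\lambda/8. \tag{11}$$

We use one copy of the distance term in (11). The other copy has derivative at most $-(\|v(x')\|_1-4)_+$. Moreover, $|\partial s_l|,|\partial t_l|\le2$ for all $l$. There are two cases.

- Suppose $s_k(x')>1/8$. Then (11) with $\lambda=1$ contributes $-1/8$, and the last sum in $F$ contributes at most $132\zeta<1/16$.
- Suppose $s_k(x')\le1/8$. Then $\chi_k=1$, and almost everywhere on this set all $\nabla\chi_l$ vanish. The coefficient of $-\partial t_k$ in $\partial F$ lies in $[\zeta,1]$, and that of $-\partial s_k$ is $\zeta[t_k]_{1/8}^{1/4}$. Either $y$ is moved or the latter coefficient equals $\zeta$. So (11) contributes at most $-\zeta/8$.

In both cases $\partial F\le-\zeta/8-(\|v(x')\|_1-4)_+$. The fixed vector $v=v(x)$ differs from $v(x')$ by at most $\zeta/100$ in $\|\cdot\|_1$. Hence, on $U$,

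$$\partial_vF\le-\frac\zeta{16}-(\|v\|_1-4)_+\le-\frac\zeta{64}\|v\|_1.$$

By (1), $\|\nabla F(x)\|_{\delta_0}\ge\zeta/64$ with $\delta_0=\zeta/200$.

**Scaling.** Let $a=192\epsilon/\zeta$, and use the instance $(a\delta/\delta_0)f(\delta_0x/\delta,\xi)$ with $W=L/(2a)$ and $n=\lfloor R\delta_0/(a\delta)\rfloor$. It satisfies Assumption 1, with $W\ge c\Lambda$ and $cK\le n\le K$.

Since $d\ge CK\log(K\Lambda)$, condition a) of Lemma 3 holds, and the instance is regular with probability at least $19/20$. After $cndW^2$ rounds, the output therefore satisfies $\|\nabla F(\hat x)\|_\delta\ge3\epsilon$ with probability at least $3/4$. Hence $N_1\ge cdK\Lambda^2$. □
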